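\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\mathrm{opt}}

\title{No moving window is long enough for the work function algorithm
with three or more servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Work Function Algorithm (WFA) for the $k$-server problem is made
practical by restricting it to a moving window of $w$ requests. Colussi
showed that WFA may instead discard its whole history from time to time,
at an arbitrarily small loss. The history then has bounded length if the
space has bounded aspect ratio $\Phi$ and costless requests are not
stored. We ask whether the same assumptions make a long moving window
harmless.

They do not. For every $k\ge3$ there are finite spaces, with $\Phi$
arbitrarily large, on each of which the moving window WFA has competitive
ratio $\Omega(\Phi)$ for every $w$ and every tie-breaking rule. In
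particular its ratio does not tend to that of WFA as $w$ grows. The
algorithm can be made to repeat forever the moves it made $w$ steps
earlier, and to amplify them.

The window itself holds enough information. On every space of aspect
ratio $\Phi$, finite or not, we give a $(k+\varepsilon)$-competitive
algorithm whose configuration is a function of the last
$\mathrm{poly}(k,\Phi,1/\varepsilon)$ stored requests and of nothing else.
\end{abstract}

\maketitle

\section*{Introduction}

In the $k$-server problem, requests $r_1,r_2,\dots$ arrive at points of a
metric space. Starting from a configuration $A_0$ of $k$ servers, an
on-line algorithm must reach a configuration $A_t\ni r_t$ before it sees
$r_{t+1}$, and it pays the distance traveled. It is $\alpha$-competitive
\cite{ST} if it pays at most $\alpha$ times the off-line optimum, plus a
constant independent of the sequence. A request is a \emph{fault} if
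$r_t\notin A_{t-1}$. We consider spaces whose nonzero distances lie between
$\delta>0$ and $\Delta$, and call $\Phi=\Delta/\delta$ the aspect ratio.

Let $W_{s,t}(Y)$ be the least cost of starting in $A_s$, serving
$r_{s+1},\dots,r_t$ and ending in $Y$. On a fault, WFA moves a server
$x\in A_{t-1}$ that minimizes
\begin{equation}\label{rule}
 W_{s,t}(A_{t-1}-x+r_t)+d(x,r_t)
\end{equation}
with $s=0$. Koutsoupias and Papadimitriou \cite{KP} proved the ratio $2k-1$
for WFA, and Coester, Koutsoupias and Zbysi\'nski \cite{CKZ} recently proved
the optimal ratio $k$.

The time needed to evaluate (\ref{rule}) grows with $t$. For this reason
Baumgartner, Manger and Hocenski \cite{BMH} proposed to take
$s=\max(0,t-w)$. We call this algorithm $w$-WFA. Rudec and Manger \cite{RM}
showed that it is not competitive in general.

A fixed window can fail for two simple reasons. The distances may be so
uneven that $w$ short moves never justify a long one, and the window may be
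flushed by repeating one request (compare \cite[Theorem 2.1]{Pacut}).
Colussi \cite{Colussi} excludes both, by bounding the aspect ratio and by
storing only faults. He then lets WFA restart from scratch whenever it has
paid enough. Together with \cite{CKZ}, his argument gives the ratio
$k+\varepsilon$ with a history of length $O(k^3\Phi/\varepsilon)$.

Is the restart needed? On a fixed finite space, with only faults stored,
one would expect the ratio of $w$-WFA to approach $k$ as $w\to\infty$. We
know of no earlier result on this question. Our main result, proved in
Sections \ref{three} and \ref{more}, is that this expectation is wrong.

\medskip\noindent\textbf{Theorem 1.}
\emph{Let $k\ge3$ and let $N\ge\max(k,40)$ be an integer. There are a metric
space with at most $5N$ points and aspect ratio $O(N)$, and an initial
configuration, such that for every $w\ge1$ and every tie-breaking rule the
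competitive ratio of $w$-WFA is at least $N/70$. This holds on sequences in
which every request is a fault. The implied constant is absolute.}
\medskip

The cause is feedback. The window begins in the algorithm's own
configuration $A_{t-w}$, and there are arbitrarily long and expensive
sequences through which the work function remembers where it began. On such
a sequence $w$-WFA copies its own past. We teach it to shuttle a server
between two nearby clusters, and then we pull the clusters slowly apart.

In Section \ref{positive} we show that another algorithm can use a moving
window at almost no loss.

\medskip\noindent\textbf{Theorem 2.}
\emph{Let a metric space, finite or not, have aspect ratio $\Phi$, and let
$k\ge1$ and $0<\varepsilon\le1$. There are
$w=O\bigl(k^3\Phi\varepsilon^{-1}(k+\log^*(\Phi/\varepsilon))\bigr)$ and a
map $F$ from sequences of $w$ points to configurations such that the
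following algorithm is $(k+\varepsilon)$-competitive: on a fault, move to
$F(\mbox{the last $w$ faults})$, and otherwise do nothing. The window is
initially filled with a fixed point.}
\medskip

This algorithm may move several servers in a step. Like FIFO in paging, it
has no counter and no record of its earlier configurations. The closest
result we know is by Pacut et al.\ \cite[Theorem 3.1]{Pacut}, who turn
competitive algorithms into window algorithms. Their construction needs a
clock, a finite set of requests, and an optimum that grows with the length
of every sequence. They also point out the link between window algorithms
and local distributed algorithms, which we use.

\section{Three servers that repeat their own past.}\label{three}

Let $\eta=1/16$ and let $M=\{1,2,3\}\times\{0,\eta,\dots,N\eta\}$, with
\[
 d\bigl((a,i),(b,j)\bigr)=\max\bigl([a\ne b],\,|i-j|\bigr),
\]
where $[a\ne b]$ is $1$ if $a\ne b$ and $0$ otherwise. We call the second
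coordinate the \emph{level}. The diameter is $\Delta=N\eta$ and the aspect
ratio is $N$.

Requests appear in two \emph{clusters}: the three points $L$ of level $0$,
and the three points $R$ of level $1+E$. Distances are $1$ within a cluster
and $1+E$ between the clusters. Initially $E=3/2$. Later we will let $E$
grow.

The configuration $A_0$ consists of $(1,0)\in L$, $(1,5/2)\in R$ and
$o=(2,7/4)$. We regard the first two points as having been requested before
time $1$.

Short windows are easy. If $w<50$, request $(1,\eta)$ and $(1,0)$
alternately. By induction the nearby server always moves, since (\ref{rule})
is at most $50\eta$ for it and at least $2\cdot27\eta$ for the others. The
optimum is bounded, so the ratio is infinite. From now on let $w\ge50$.

\paragraph{The sequence}
We describe it by a word over $L,R,L^\circ,R^\circ$. A letter gives the
cluster of a request, and the sign $\circ$ says that the request is
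\emph{marked}. The first request in each cluster has first coordinate $2$.
Afterwards, if the last two requests in a cluster were $x$ and then $y$, the
next one in that cluster is $x$ when $y$ was unmarked, and the third point
when $y$ was marked.

Write $C'$ for the cluster other than $C$. A \emph{round toward $C$} is one
of the words
\[
 C\;C\;C'\;C\;C^\circ\qquad\mbox{or}\qquad C\;C^\circ\;C\;C'\;C\;C^\circ .
\]
Its last request is a \emph{call}, its request in $C'$ is a \emph{turn}, and
its other requests are \emph{ordinary}. Since $w\ge50$, we can form a word
$U$ of length exactly $w$ from an even number of rounds, alternately toward
$L$ and toward $R$. Our word is
\[
 R^\circ\,U\,U\,U\cdots,
\]
and its first request also counts as a call. Both the word and the positions
of the calls have period $w$. Notice the following properties.
\begin{itemize}
\item[(a)] Two successive requests of a cluster are at different points, and
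they are not both marked.
\item[(b)] A run of consecutive letters from one cluster contains at most two
unmarked letters.
\end{itemize}

We claim that $w$-WFA obeys the following script. For $t\ge1$, the
configuration $A_t$ consists of the last requested point of each cluster and
of a third point, the \emph{spare}, which lies in the cluster of the latest
call.
\begin{itemize}
\item An ordinary request is served by the only server in its cluster.
\item A turn is served by either of the two servers in its cluster, and the
other one becomes the spare.
\item A call is served by the spare, which comes from the other cluster. The
server already present becomes the new spare.
\end{itemize}
Under this script every request is a fault. For a turn, this is because the
two servers are on the last two requested points of the cluster, and the
later of these was marked.

At $t=1$, the value of (\ref{rule}) is $3/2$ for the server at $o$ and at
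least $2$ for the others. So $o$ answers the first call, and $A_1$ has the
stated form.

Now let $t\ge2$, and assume that the script has been obeyed so far. Put
$s=\max(0,t-w)$ and $W=W_{s,t}$. Assume for the moment that $E\ge3/2$ is
constant, and that $E=3/2$ if $s=0$. Let $H$ be the cluster of the latest
call at or before time $t$. By periodicity, \emph{if $s\ge1$ then the spare
of $A_s$ lies in $H$}. Each cluster has a request in the window.

\paragraph{A two-state problem}
An \emph{itinerary} is a sequence of clusters $\sigma_s,\dots,\sigma_t$. Its
\emph{score} is
\[
 \#\{u: s<u<t,\ r_u\in\sigma_u,\ r_u\mbox{ unmarked}\}
 -E\cdot\#\{u:\sigma_u\ne\sigma_{u-1}\}.
\]
If $s\ge1$ we require $\sigma_s=H$. If $s=0$ we allow either start, but we
subtract a penalty of $1$ when $\sigma_0=L$. Let $V(C)$ be the best score
with $\sigma_t=C$, and let $v$ be the score of the itinerary that always
stays in $H$.

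Let $S_u$ be the number of unmarked requests in $H'$ up to time $u$ minus
the number in $H$, shifted so that it is $0$ at calls in $H$. It is then $2$
at calls in $H'$. In a round toward $H'$ it takes the values
$1,(1),2,1,2,2$, and in a round toward $H$ the values $1,(1),0,1,0,0$.

Compare an itinerary with the constant one. A visit to $H'$ gains the
increase of $S$ during the visit, less the cost of the changes.
\begin{itemize}
\item A visit that is both entered and left gains at most $2-2E<0$.
\item A visit that is entered and lasts to the end gains at most
$S_{t-1}-E$.
\item If $s=0$, a visit may start at time $0$. Counting the penalty, by time
$u$ it has gained $S_u-1$, whether $H=L$ or $H=R$. So it gains at most
$1-E<0$ if it is left, and $S_{t-1}-E+1/2$ otherwise.
\end{itemize}
Therefore
\begin{equation}\label{V}
 V(H)=v,\qquad V(H')\le v+S_{t-1}-E+\tfrac12 .
\end{equation}

\paragraph{Lower bounds on $W$}
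A schedule for $W(Y)$, with $Y\subseteq L\cup R$, consists of three routes.
Each leads from a point of $A_s$, through the requests assigned to it, to a
point of $Y$. Together they have $t-s+3$ links. A link is \emph{free} if its
ends coincide. Every other link costs $1$, plus $E$ if it \emph{crosses}
between the clusters.

The one exception is the link leaving $o$ when $s=0$. It costs at least
$3/4$ if it leads to $R$, and $7/4$ if it leads to $L$. We regard that server
as lying from the start in the cluster it goes to, and the penalty accounts
for the difference.

Let $b=1$ if $s\ge1$ and the spare of $A_s$ is at the first request of $H$
in the window. Otherwise let $b=0$. Put
\[
 G(Y)=K-W(Y),\qquad
 K=\begin{cases}t-s+3-b& s\ge1,\\ t+3-1/4& s=0.\end{cases}
\]
For an optimal schedule we then have
\[
 G(Y)\le \#\{\mbox{free links}\}-b-E\cdot\#\{\mbox{crossings}\}-\mbox{penalty}.
\]

Consider a free link that ends at a request. With at most $b$ exceptions, its
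server waits while another server serves an unmarked request of the same
cluster. Indeed, if the link starts at the spare of $A_s$, the first request
of $H$ in the window will do, since it is a turn or the first request of a
round. It fails only if the link ends at that very request, and then $b=1$.
Any other such link joins two requests at one point, the earlier of which may
be the last request of its cluster before the window. By (a), some request of
the cluster lies between them. If there is exactly one, it is unmarked by the
definition of the sequence. If there are more, one of them is unmarked by
(a).

Charge the link to that unmarked request $r_u$, and note that $s<u<t$. If
$m_u$ servers are in the cluster of $r_u$ when it is served, then $r_u$
receives at most $m_u-1$ charges.

For $u<t$ let $\sigma_u$ be the cluster holding the majority of the servers
at time $u$. Let $\sigma_t$ be the majority cluster $\mu(Y)$ of $Y$. The
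charges to $r_u$ exceed its contribution to the score of $\sigma$ only when
$m_u=3$, and then by one.

Each change of $\sigma$ needs a crossing. A maximal time interval with all
three servers in one cluster needs two further crossings, one to begin it and
one to end it, and these do not change the majority. By (b) such an interval
has at most $2\le2E$ excess charges. Finally, three links end in $Y$. Hence,
if $Y$ meets both clusters,
\begin{equation}\label{up3}
 G(Y)\le V(\mu(Y))+3 .
\end{equation}

We need two refinements. First, suppose that $r_t$ is a call and that $Y$
contains $r_t$ and the spare $y$ of $A_{t-1}$. The last request in $H'$ was a
turn, so it was unmarked, and it was not at $y$. A free link to the point $y$
of $Y$ waits during that turn and can be charged to it. Thus
\begin{equation}\label{up2}
 G(Y)\le V(\mu(Y))+2 .
\end{equation}
Second, suppose that $r_t$ is a turn and that $Y=H$. The final interval with
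three servers in $H$ needs one further crossing. It has no excess charges,
because $r_{t-1}\in H'$. Thus
\begin{equation}\label{upH}
 G(H)\le V(H)+3-E .
\end{equation}

\paragraph{An upper bound on $W$}
Let one server serve all requests of $H'$, and let the other two keep the
last two requested points of $H$. If $s=0$, the first request of $H$ is
served from $o$. This schedule has no crossing. The first request of $H$ is
free exactly when $b=1$, and a later one is free exactly when its predecessor
in $H$ is unmarked. So if $r_t\in H$, and $Y$ consists of the last two
requested points of $H$ and the last one of $H'$, then
\begin{equation}\label{low3}
 G(Y)\ge v+3 .
\end{equation}

If $r_t$ is ordinary, let $Y$ be the configuration prescribed by the script.
The same schedule ends in $Y$, provided that it serves the turn of the
current round, if there has been one, from the same point as the algorithm
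did. This choice does not affect the cost. The last request of $H$ may count
in $v$ without giving a free link, so
\begin{equation}\label{low2}
 G(Y)\ge v+2 .
\end{equation}

\paragraph{The decision}
The algorithm maximizes $\Gamma(x)=G(A_{t-1}-x+r_t)-d(x,r_t)$. There are
three cases.
\begin{itemize}
\item \emph{The request is ordinary.} Then $r_t\in H'$ and $S_{t-1}\le1$. The
server in $H'$ has $\Gamma\ge v+1$ by (\ref{low2}). By (\ref{V}) and
(\ref{up3}), a server in $H$ has
\[
 \Gamma\le V(H')+3-(1+E)\le v+\tfrac72-2E\le v+\tfrac12 .
\]
\item \emph{The request is a turn.} One of the servers in $H$ has
$\Gamma\ge v+2$ by (\ref{low3}). The server in $H'$ has
$\Gamma\le v+2-2E$ by (\ref{upH}).
\item \emph{The request is a call.} Then $r_t\in H$ and $S_{t-1}=0$. The
spare has $\Gamma\ge v+2-E$ by (\ref{low3}). By (\ref{V}) and (\ref{up2}),
the other server in $H'$ has $\Gamma\le v+1-E$, and the server in $H$ has
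\[
 \Gamma\le V(H')+2-1\le v+\tfrac32-E .
\]
\end{itemize}
In each case, every move forbidden by the script loses to a permitted move by
at least $1/2$, \emph{however large $E$ is}.

\paragraph{Pulling the clusters apart}
Now raise the level of $R$ by $\eta$ after every $2w$ requests, until it
reaches $\Delta$. The first coordinates of the requests are unchanged. Steps
with $s=0$ still have $E=3/2$.

Under the script, the points of $A_u$ were requested at times at least $u-7$,
or are initial points if $u\le7$. So for $s\ge1$, all the points of $R$
involved in step $t$ lie on two adjacent levels $1+E$ and $1+E+\eta$.
Collapsing the upper level onto the lower one increases no distance. Hence
our upper bounds on $\Gamma$ remain valid.

The schedule behind (\ref{low3}) and (\ref{low2}) has no crossing and at most
two routes in $R$. Each of them changes level at most twice, once upward and
once on its final link. Its cost therefore grows by at most $4\eta$, and the
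move of the algorithm grows by at most $\eta$. Since $5\eta<1/2$, the
induction goes through and the script is obeyed forever.

Once $R$ has reached level $\Delta$, the algorithm pays at least $\Delta$ in
every round, that is, at least $\Delta/6$ per request. Off-line, we can keep
one server in $R$ and two on the last two requested points of $L$. Two
consecutive rounds have at most $12$ requests, and four of them are unmarked
requests of $L$. So any $m$ consecutive requests can be served at cost
\begin{equation}\label{offline}
 \tfrac23m+O(\Delta).
\end{equation}
Thus the ratio of $w$-WFA is at least $\Delta/4=N/64$, and Theorem 1 holds
for $k=3$.

\section{Any larger number of servers.}\label{more}

Additional servers cannot simply be parked far away, since a long window
would call them in. We keep them busy instead.

For $k\ge4$, add $k-3$ pairs of points to $M$, the two points of a pair being
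at distance $\eta$. Call $M$ and the pairs \emph{components}, and put
different components at distance $c\Delta$, where $c\ge3$ is a large absolute
constant. A configuration is \emph{standard} if it has three servers in $M$
and one in each pair. We start from $A_0$ together with one server in each
pair. Since $k\le N$, we have $k=O(\Delta)$, and any two standard
configurations are at distance at most $4\Delta$.

If $w<99$, request the two points of one pair alternately. The value of
(\ref{rule}) for the server of that pair is at most $99\eta<c\Delta$. No
other server ever comes, and the ratio is infinite.

If $w\ge99$, take the sequence of Section \ref{three} for the window length
$\lceil w/2\rceil$. After each of its requests insert one request to a pair.
The pairs are visited cyclically, and within a pair the two points alternate,
beginning with the uncovered one.

First, two servers pay at least $m-2$ for any $m$ consecutive requests of
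$M$. To see this, cut their schedule at every crossing between $L$ and $R$. A
crossing costs more than $2$, so it suffices to show that a part with $j$
requests costs at least $j-2$. If the servers are in different clusters, this
follows from (a). If they are in the same cluster, then $j\le2$, or the part
reads $C\,C^\circ C$ and has three different points.

Next, suppose that a stretch of the new sequence is served at cost $z$, from
any configuration, with no move between components. We claim that it can be
served between any two standard configurations, with no such move, at cost
$z+O(\Delta)$. This is clear if the given schedule is standard. Otherwise let
the stretch have $m$ requests in $M$. By (\ref{offline}) a standard schedule
can serve it at cost $m+O(\Delta)$. If the given schedule has at most two
servers in $M$, then $z\ge m-2$. If it has more than three, some pair is
empty, so $m\le k=O(\Delta)$. This proves the claim.

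A schedule with $j\ge1$ moves between components pays $jc\Delta$ for them and
splits into $j+1$ such stretches. For $c$ large, it therefore costs more than
the best standard schedule between any two standard configurations.
Consequently $w$-WFA never moves between components, and on standard
configurations its work function is the sum of those of the components.

A full window ending with a request in $M$ contains $\lceil w/2\rceil$ such
requests. So inside $M$ the algorithm acts as $\lceil w/2\rceil$-WFA, and
every request is a fault. Its ratio is at least
\[
 \frac{\Delta/6}{2/3+\eta}=\frac N{70},
\]
and Theorem 1 is proved.

The bound remains $\Omega(\Phi)$ if each request carries an additional
service cost $\delta$, as Colussi assumes for task systems, because this
changes no decision. In that model the order $\Phi$ is the worst possible:
every algorithm that moves at most one server per request is
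$(\Phi+1)$-competitive.

\section{A competitive algorithm with nothing but a window.}\label{positive}

Without a clock, the restart times must be read off the requests. This can
be done unless the pattern of distances is periodic, and a periodic pattern
can be served by a periodic schedule. The dichotomy between markers and
periodicity goes back to Krieger \cite{Krieger}. What is particular to the
server problem is that the points need not repeat when their distances do,
and that a periodic schedule nevertheless loses only a factor $k$.

Let $r_1,\dots,r_T$ now denote the faults. Fix a point $o$ and put $r_t=o$
for $t\le0$. For an interval $I$ of times, let $\opt(I)$ be the optimal cost
of its requests when the initial configuration is free. The sum of $\opt(I)$
over disjoint intervals of $[1,T]$ is at most the optimum $\mathrm{OPT}$ of
the whole input.

Let $\ell\ge2k$ be a power of two and let $h=k\ell$. The \emph{type} of time
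$t$ is the vector
\[
 x_t=\bigl(\lceil \ell\, d(r_{t-i},r_t)/\Delta\rceil\bigr)_{i=1,\dots,h}.
\]
The \emph{color} of $t$ is the word $x_{t-3\ell+1}\cdots x_t$. There are at
most $Q=(\ell+1)^{3\ell h}$ colors, however many points the space has. Call
$t$ \emph{periodic} if its color has a period of length at most $\ell$.

Let $0<t'-t\le\ell$. If both times are periodic, their colors overlap in at
least $2\ell$ letters. By the theorem of Fine and Wilf \cite{FW} they are
then parts of one periodic word, with the same least period, and all times
between them are periodic. So different runs of periodic times are more than
$\ell$ apart. If neither time is periodic, their colors differ, since equal
colors would have the period $t'-t$.

\paragraph{Restart times}
Let $B_0$ be the set of non-periodic times. Given a set $B_i$ whose elements
are at least $2^i$ apart, join those at distance less than $2^{i+1}$. As long
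as $2^{i+1}\le\ell$, this gives disjoint directed paths that are properly
colored. On such paths the method of Cole and Vishkin \cite{CV} selects a
maximal independent set $B_{i+1}$, each vertex deciding from the colors
within $O(\log^*Q)$ edges of it.

The elements of $B=B_{\log_2\ell}$ are at least $\ell$ apart, and every
non-periodic time is at distance less than $2\ell$ from $B$. Summing the
radii over $i$, membership of $u$ in $B$ is a fixed function of
$x_{u-\lambda},\dots,x_{u+\lambda}$, for some
$\lambda=O(\ell\log^*\ell)$.

Call $t$ a \emph{marker} if $t-\lambda\in B$, and an \emph{anchor} if it is a
marker or is periodic. Both properties depend only on the last $O(\lambda)$
types. Every $t$ is preceded by an anchor within $O(\lambda)$ steps: either
$t-\lambda-2\ell$ is periodic, or there is a marker in $(t-4\ell,t)$.

\paragraph{Periodic schedules}
Consider a run of periodic times with least period $p\le\ell$, and extend its
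types periodically to all integers. For $i<j$ let $e(i,j)$ be $\Delta/\ell$
times entry $j-i$ of the extended $x_j$ if $j-i\le h$, and let
$e(i,j)=\Delta$ otherwise. Then $e(i+p,j+p)=e(i,j)\le\Delta$, and
$e(i,j)\ge d(r_i,r_j)$ whenever $j$ belongs to the run.

A \emph{plan of period $P$}, where $p$ divides $P$, is a bijection $g$ of
$\mathbb Z$ with $g(j)<j$ and $g(j+P)=g(j)+P$. It says that request $j$ is
served from request $g(j)$. Its cost $e(g)$ is the sum of $e(g(j),j)$ over
one period. Its \emph{size} is the number of $j$ with $g(j)\le t<j$. This
positive integer does not depend on $t$, so it equals the average of the
\emph{lags} $j-g(j)$. (This is the ball count of a juggling pattern
\cite{BEGW}.)

Let $g$ be a cheapest plan of period $p$ and size at most $k$. Its lags are at
most $kp\le h$. We fix the choice once for each periodic word, relative to
its lexicographically least rotation, so all times of the run agree on $g$.

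For an interval $I$, let $\kappa(I)$ be the least cost of a partition of $I$
into at most $k$ increasing chains, where a chain pays $e$ for each pair of
consecutive elements. The lags in such a partition sum to at most $k|I|$, so
at most $|I|/\ell$ of them exceed $h$. Rounding adds at most $\Delta/\ell$ to
each of the other links. Hence, for $I$ inside the run,
\begin{equation}\label{kappa}
 \kappa(I)\le\opt(I)+2\Delta|I|/\ell .
\end{equation}
If $p$ divides $|I|$, we can \emph{close} such a partition, by linking the
last element of each chain to its first element plus $|I|$. This gives a plan
of period $|I|$ and size at most $k$, at an extra cost of at most $k\Delta$.

Suppose first that $|I|=mp$, and close an optimal partition into a plan $f$.
Form a bipartite multigraph on two copies of $\mathbb Z/p\mathbb Z$, with an
edge from $f(j)$ to $j$ for each $j\in I$, labeled by its lag. It is
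$m$-regular, so it splits into $m$ perfect matchings. Each matching defines a
plan of period $p$. Their costs sum to $e(f)$, and their sizes sum to at most
$mk$. If $a$ of them have size at most $k$, then
\[
 a+(m-a)(k+1)\le mk,
\]
that is, $a\ge m/k$. Each of these $a$ plans costs at least $e(g)$. Thus
\begin{equation}\label{full}
 \sum_{j\in I}e(g(j),j)=m\,e(g)\le k\,e(f)\le k\kappa(I)+k^2\Delta .
\end{equation}

Suppose next that $|I|<p$, and let $J$ consist of the $p-|I|$ integers that
follow $I$. The links of $g$ split $J$ into at most $k$ chains. Append them
to the chains of an optimal partition of $I$, obtaining at most $k$ chains at
an extra cost of at most $k\Delta$, and close the result. This plan has period
$p$ and so costs at least $e(g)$. Canceling the terms of $J$ gives
\begin{equation}\label{part}
 \sum_{j\in I}e(g(j),j)\le\kappa(I)+2k\Delta .
\end{equation}

\paragraph{The algorithm}
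At a periodic time $t$, place a server at $r_{g(j)}$ for each $j$ with
$g(j)\le t<j$, and place any remaining servers at $o$. This covers $r_t$,
since $t=g(j)$ for some $j>t$.

At a non-periodic time $t$, let $u<t$ be the latest anchor. Take the
configuration that WFA, with a fixed tie-breaking rule, reaches on
$r_{u+1},\dots,r_t$ when all servers start at $o$. Here $u\ge0$, because time
$0$ is periodic.

Together these rules define a function $F$ of the last
$w=h+O(\lambda)=O(\ell(k+\log^*\ell))$ faults.

Divide $[1,T]$ into phases: the runs of periodic times, and the maximal runs
of non-periodic times with a common latest anchor. There are $O(T/\ell+1)$
phases, and changing phase costs at most $k\Delta$.

By \cite[Theorem 1.2]{CKZ}, WFA pays at most $k$ times the optimum from its
initial configuration, plus the sum of the pairwise distances in that
configuration. So a non-periodic phase $I$ costs at most
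$k\,\opt(I)+O(k^2\Delta)$. Within a periodic phase $I$, step $j$ moves one
server from $r_{g(j)}$ to $r_j$. Split $I$ into whole periods and a
remainder. By (\ref{kappa}), (\ref{full}) and (\ref{part}), the phase costs at
most $k\,\opt(I)+2k\Delta|I|/\ell+O(k^2\Delta)$.

The total cost therefore satisfies
\[
 \mathrm{ALG}\le k\,\mathrm{OPT}+O(k^2\Delta)\,(T/\ell+1).
\]
Every fault costs at least $\delta$, so $T\le\mathrm{ALG}/\delta$. For a
suitable $\ell=O(k^3\Phi/\varepsilon)$, the term containing $T$ is at most
$\varepsilon\,\mathrm{ALG}/(2k)$. Thus
\[
 \mathrm{ALG}\le(k+\varepsilon)\,\mathrm{OPT}+O(k^2\Delta),
\]
and Theorem 2 is proved. The number of operations per request is bounded in
terms of $k$, $\Phi$ and $\varepsilon$ alone, although we do not claim that
the bound is polynomial.

We do not know whether Theorem 1 holds for two servers.

\end{document}
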